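# Time-Varying Quantile Impulse Responses: Exact Minimax Bounds and the Role of the Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu and Peng (2026) estimate the time-varying quantile impulse response (TV-QIR) of a quantile vector autoregression (QVAR) by a separate regression at each horizon. We determine how far the QVAR restrictions can improve on this direct estimator. In shrinking neighbourhoods of a smooth, stable QVAR with independent ranks, we find the exact asymptotic minimax half-width of an equal-tailed confidence interval when every one-step conditional quantile is known. The remaining uncertainty comes from the conditional copula, which the model allows to depend on the past.

As the horizon grows, the ratio of the optimal variance to the direct variance tends to an explicit interaction share, whether or not the QVAR coefficients are known. The share is positive at some quantile levels once the response equation loads on the first lags of two variables. Over Gaussian VARs with independent errors, its supremum at the median is $1-2/\pi$. We also construct one constant-coefficient QVAR that is compatible, up to scale, with arbitrary smooth time paths of responses at finitely many quantile levels and horizons $h\ge4$.

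*Keywords*: Conditional Copula; Growth-at-Risk; Local Projection; Minimax Lower Bound; Quantile VAR

*JEL Classification*: C14, C32

## 1 Introduction

In a stable conditional-mean VAR, the coefficients determine the impulse responses up to the impact matrix. Long-horizon responses can therefore be estimated with geometrically decaying variance, whereas the variance of a local projection does not decay. Both approaches have quantile counterparts. One iterates a quantile autoregression (Koenker and Xiao, 2006; Chavleishvili and Manganelli, 2024; Ando, Hoshino and Tsay, 2026). The other runs a quantile regression at each horizon (Adrian, Boyarchenko and Giannone, 2019; Ruzicka, 2024).

Gao, Liu and Peng (2026), henceforth GLP, combine the first type of model with the second type of estimator. They assume a time-varying QVAR at every quantile level and estimate the TV-QIR by local-linear quantile regression. Their estimator makes no use of the one-step quantile restrictions. The mean case suggests that it should be exponentially inefficient at long horizons. The next example shows why this suggestion can fail.

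**Example 1.** Let
$$y_{1t}=z_{1t},\qquad y_{2t}=z_{2t},\qquad y_{3t}=y_{1,t-1}+y_{2,t-1}+z_{3t}.$$
Fix $h\ge2$. Given the past, let $z_t$ be centred Gaussian with unit variances, with $z_{3t}$ independent of the other coordinates and $\operatorname{corr}(z_{1t},z_{2t})=r(y_{1,t-h+1})$. The QVAR is the same for every function $r$, and iterating it with i.i.d. ranks gives a zero response beyond horizon one. Yet the $\tau$-quantile of $y_{3,t+h}$ given time-$t$ information is $\Phi^{-1}(\tau)\sqrt{3+2r(y_{1t})}$. This growth-at-risk pattern is carried entirely by the copula.

A QVAR restricts conditional margins only, and a conditional copula may have its own dynamics (Patton, 2006). We measure the statistical cost of this freedom. Our lower bounds do not apply to models that remove it, such as the i.i.d.-rank model of Ando, Hoshino and Tsay (2026) or the recursive model of Chavleishvili and Manganelli (2024).

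The closest efficiency results are those of Bickel, Ritov and Wellner (1991), who project out additive functions when i.i.d. data have known margins, and Greenwood and Wefelmeyer (1995), who use martingale approximation for Markov chains. We combine these two ideas. Sueishi (2026) gives time series bounds under finitely many unconditional moment restrictions, and Komunjer and Vuong (2010) treat the parameters of a conditional quantile model. Guo, Wang and Xu (2026) improve mean local projections by overidentification. None of these papers bounds the risk for a multi-step quantile response given a QVAR. Our passage from a variance bound to an exact nonparametric constant follows Sacks and Ylvisaker (1978) and Donoho (1994).

Our contributions are as follows. The first three concern neighbourhoods of a smooth, stable QVAR with independent ranks.

1. We find the exact minimax constant for the TV-QIR when the QVAR is known. We also give an estimator that improves on the direct one without knowing the QVAR.

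2. We show that, as the horizon grows, the optimal variance tends to a fraction $S(\tau)<1$ of the direct variance, whether or not the QVAR is known. This needs a positive stationary density at the $\tau$-quantile. The fraction is positive on an open set of levels if, at some level, the response equation loads on the first lags of two variables.

3. For Gaussian VARs with independent errors, we compute the bound at every horizon and find the supremum of $S(\tau)$.

4. In a trivariate example with a nilpotent companion matrix, we realise arbitrary smooth time paths of responses, up to scale, at finitely many levels and horizons $h\ge4$. The law of two consecutive observations stays fixed throughout.

Section 2 presents the general theory, Section 3 treats the two examples, and Section 4 concludes. Appendix A states preliminary lemmas and Appendix B contains the proofs.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_r$ is the $L^r$ norm, and $\|\cdot\|=\|\cdot\|_2$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $c_v=\Phi^{-1}(v)$. We write $\psi_v(e)=v-1\{e<0\}$, $\rho_v(e)=e\psi_v(e)$ and $\gamma_t=t/T$. The constant $C$ may change from line to line.

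## 2 The Setup, Theory and Methodology

Let $\eta_t$ be i.i.d. $N(0,I_p)$ and $\mathcal H_t=\sigma(\eta_s:s\le t)$. We observe $y_{1-q},\ldots,y_T\in\mathbb R^p$. Fix a response variable $i$, a shock variable $j$, a horizon $h\ge1$, a level $\tau\in(0,1)$ and a date $\gamma\in(0,1)$. Put
$$x_{t-1}=(1,y_{t-1}^\top,\ldots,y_{t-q}^\top)^\top,\qquad X_t=(y_{1t},\ldots,y_{jt},x_{t-1}^\top)^\top.$$

### 2.1 Reference Model and Stationary Approximation

Our bounds are local to the stationary *reference model*
$$y^0_{\ell t}=x_{t-1}^{0\top}\beta^0_\ell(\Phi(\eta_{\ell t})),\qquad \ell=1,\ldots,p.$$
Its ranks $\Phi(\eta_{\ell t})$ are independent. Put $b_\ell=\beta_\ell^0\circ\Phi$, and let $A(z)$ and $a_0(z)$ be the companion matrix and intercept when $\eta_t=z$. For any input sequence $(z_t)$ of polynomial growth, the recursion generates the state
$$(y_t^\top,\ldots,y_{t-q+1}^\top)^\top=\sum_{k\ge0}A(z_t)\cdots A(z_{t-k+1})\,a_0(z_{t-k}).\tag{2.1}$$

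**Assumption 1.**

(a) Each $b_\ell$ is $C^2$ with bounded first and second derivatives. Either all slopes are constant or all $b_\ell$ are bounded. For some $\varrho\in(0,1)$, $|A(z_1)\cdots A(z_k)|\le C\varrho^k$ for all $k$ and all $z_1,\ldots,z_k$.

(b) The following hold on an open set of states containing every value of (2.1). The map $z\mapsto x^\top b_\ell(z)$ has a positive derivative. The distribution function $F_\ell(y\mid x)$ of $x^\top b_\ell(\eta_{\ell0})$ has bounded continuous first and second derivatives, jointly in $y$ and the state. We write $f_\ell(y\mid x)$ for its density.

(c) A minimiser $\alpha^0$ of $E\rho_\tau(y^0_{ih}-X_0^{0\top}a)$ has a positive definite Hessian $D=E[f_i(X_0^{0\top}\alpha^0\mid x^0_{h-1})X^0_0X_0^{0\top}]$.

Parts (a) and (b) cover every stable Gaussian VAR with independent errors. They also cover asymmetric models such as $y_{\ell t}=a_\ell^\top y_{t-1}+(1+d_\ell^\top y_{t-1})\tanh\eta_{\ell t}$ with small $a_\ell$ and $d_\ell$. Multi-step quantiles need not be linear.

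A *model* consists of an $\mathcal H_t$-adapted process $y_t$ and stationary approximations $\tilde y_t(u)=G(u;\eta_t,\eta_{t-1},\ldots)$ for $u\in[0,1]$. As in GLP's Definition 1, the TV-QIR $\Psi(u)$ is the $j$th coordinate $\iota_j^\top\alpha(u)$ of
$$\alpha(u)\in\arg\min_aE\rho_\tau\{\tilde y_{i,t+h}(u)-\tilde X_t(u)^\top a\}.$$
For a differentiable function $f$, let
$$[f]_\gamma=\sup_{u\ne\gamma}\frac{2|f(u)-f(\gamma)-f'(\gamma)(u-\gamma)|}{(u-\gamma)^2}.$$

**Definition 1.** Fix $L,B>0$ and a sequence $\kappa_T\to0$ with $T^{2/5}\kappa_T\to\infty$. The class $\mathcal M_T$ consists of the models that satisfy the following for all $1\le t\le T$, $\ell\le p$, $u\in[0,1]$ and $v\in(0,1)$.

(i) The $v$-quantile of $y_{\ell t}$ given $\mathcal H_{t-1}$ is $x_{t-1}^\top\beta_\ell(\gamma_t,v)$. Given $\mathcal H_{t-1}$, both $y_{\ell t}$ and $\tilde y_{\ell t}(u)$ have $B$-Lipschitz densities bounded by $B$.

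(ii) $\|y_t-\tilde y_t(u)\|_4\le B(|\gamma_t-u|+T^{-1})$. Replacing $\eta_{t-k}$ by an independent copy changes $y_t$ by at most $B\varrho^k$ in $L^4$.

(iii) The functions $\alpha$ and $\beta_\ell(\cdot,v)$ are $C^2$, with $[\Psi]_\gamma\le L$, $[\alpha]_\gamma\le B$ and $[\beta_\ell(\cdot,v)]_\gamma\le B$.

(iv) $\|\tilde y_0(\gamma)-y^0_0\|_4\le\kappa_T$.

The *oracle class* $\mathcal M_T^0$ is the subclass in which $\beta_\ell(u,v)\equiv\beta^0_\ell(v)$.

Conditions (i)–(iii) are uniform versions of conditions and approximation bounds in GLP. We do not impose their ordering restriction, Assumption 4.1, until Section 3.2.

### 2.2 Estimation

In the following definitions all variables belong to the reference model, and we drop the superscript on them. Let $\mathcal P_tZ=E[Z\mid\mathcal H_t]-E[Z\mid\mathcal H_{t-1}]$, and set
$$\xi_t=\iota_j^\top D^{-1}X_t\,\psi_\tau(y_{i,t+h}-X_t^\top\alpha^0),\qquad M=\sum_{t\in\mathbb Z}\mathcal P_0\xi_t.$$
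Following Hoeffding (1948), split $\mathcal P_0$ into the orthogonal projections
$$\Pi_\ell Z=E[Z\mid\mathcal H_{-1},\eta_{\ell0}]-E[Z\mid\mathcal H_{-1}],\qquad \Pi_a=\sum_{\ell=1}^p\Pi_\ell,\qquad\Pi_c=\mathcal P_0-\Pi_a.$$
The range $\mathcal A$ of $\Pi_a$ holds the additive effects of the current ranks. The range $\mathcal C$ of $\Pi_c$ holds their interactions.

Write $\psi_{\ell v}=\psi_v(\eta_{\ell0}-c_v)$ and $f_{\ell v}=f_\ell(x_{-1}^\top\beta_\ell^0(v)\mid x_{-1})>0$. Let $\mathcal A_1\subset\mathcal A$ be the closed span of the products $\psi_{\ell v}w$ with $w\in L^2(\mathcal H_{-1})$ and $E[f_{\ell v}x_{-1}w]=0$. We compare three variances:
$$\sigma_{c,h}^2=\|\Pi_cM\|^2\ \le\ \sigma_{f,h}^2=\operatorname{dist}(M,\mathcal A_1)^2\ \le\ \sigma_h^2=\|M\|^2.$$

Let $K_t=K((\gamma_t-\gamma)/\delta)$, where $K(s)=\frac34(1-s^2)_+$ and $\delta\asymp T^{-1/5}$. Let $\rho_{v,m}$ be GLP's smoothed check function, with $\sqrt{T\delta}/m\to0$. By their Lemma 2.1, it is convex and
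$$0\le\rho_{v,m}(e)-\rho_v(e)\le(2m)^{-1}1\{|e|\le1/m\}.\tag{2.2}$$
The *regression of $Y_t$ on $W_t$ at level $v$* returns the first component $\hat a$ of a minimiser $(\hat a,\hat a_1)$ of
$$\sum_tK_t\,\rho_{v,m}\big(Y_t-W_t^\top\{a+(\gamma_t-\gamma)a_1\}\big).$$
GLP's estimator $\hat\Psi$ is the $j$th coefficient in the regression of $y_{i,t+h}$ on $X_t$ at level $\tau$.

Let $w_{t-1}$ be a bounded Lipschitz function of finitely many lags of $y_t$, outside the span of $x_{t-1}$ under the reference model. Regress $y_{\ell t}$ on $(x_{t-1}^\top,w_{t-1})^\top$ at level $v$, and call the last coefficient $\hat\zeta$. Its true value is zero under any time-varying QVAR, so it can serve as a control variate. For a finite list of triples $(\ell_r,v_r,w_r)$, define
$$\hat\Psi_\lambda=\hat\Psi-\sum_r\lambda_r\hat\zeta_r.$$
The *oracle version* obtains $\hat\zeta$ by regressing $y_{\ell t}-x_{t-1}^\top\beta_\ell^0(v)$ on $w_{t-1}$ alone.

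**Theorem 2.1.** *Let Assumption 1 hold and let $\varsigma>0$. There are a finite list and weights $\lambda$ such that, along every sequence of models from $\mathcal M_T$,*
$$\sqrt{T\delta}\,\{\hat\Psi_\lambda-\Psi(\gamma)-\mathrm{bias}_T\}\to_DN(0,\tfrac35s^2),\qquad s^2\le\sigma_{f,h}^2+\varsigma.$$
*The same holds for the oracle version over $\mathcal M_T^0$, with $s^2\le\sigma_{c,h}^2+\varsigma$. It holds for $\hat\Psi$ with $s^2=\sigma_h^2$. The bias is the same in all three cases, and $|\mathrm{bias}_T|\le(1+o(1))L\delta^2/10$.*

The list and the weights depend on the reference model. We do not study how to select them from the data.

### 2.3 The Exact Minimax Bound

Fix $\varepsilon\in(0,1/2)$. For a class $\mathcal M$, let $r_T(\mathcal M)$ be the infimum of those $r$ for which some estimator $\check\Psi$ satisfies
$$P\{\check\Psi-\Psi(\gamma)>r\}\le\varepsilon\quad\text{and}\quad P\{\check\Psi-\Psi(\gamma)<-r\}\le\varepsilon$$
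in every model of $\mathcal M$. This is the minimax half-width of an equal-tailed, fixed-length confidence interval. Put
$$\mathsf r(\sigma^2)=\tfrac12L^{1/5}\big(\tfrac{15}{4}c_{1-\varepsilon}^2\,\sigma^2\big)^{2/5}.$$

**Theorem 2.2.** *Let Assumption 1 hold. For every sufficiently large $B$,*
$$\lim_{T\to\infty}T^{2/5}r_T(\mathcal M^0_T)=\mathsf r(\sigma_{c,h}^2),$$
*and every limit point of $T^{2/5}r_T(\mathcal M_T)$ lies in $[\mathsf r(\sigma_{c,h}^2),\mathsf r(\sigma_{f,h}^2)]$.*

Thus, if $\sigma_{c,h}>0$, the rate $T^{-2/5}$ cannot be improved even when the QVAR is constant over time and completely known. For comparison, Theorem 2.1 gives the direct estimator the constant $\mathsf r(\sigma_h^2)$.

### 2.4 Impulse Responses at Long Horizons

The two bounds in Theorem 2.2 meet as $h\to\infty$. Let $\mu_\tau$ and $f$ be the stationary $\tau$-quantile and density of $y^0_{it}$. Let $\omega_j^2=E\operatorname{Var}(y^0_{j0}\mid\mathcal H_{-1})$, and define the *interaction share*
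$$S(\tau)=\frac1{\tau(1-\tau)}\sum_{k\ge0}\big\|\Pi_c1\{y^0_{ik}\le\mu_\tau\}\big\|^2.$$
With $\mathcal P_0$ in place of $\Pi_c$ this expression equals one. So $S(\tau)$ is the fraction of the variance of the tail event that is due to interactions between ranks of the same date.

**Theorem 2.3.** *Let Assumptions 1(a) and 1(b) hold.*

1. *If $f(\mu_\tau)>0$, then Assumption 1(c) holds for large $h$, $S(\tau)<1$, and*
$$\lim_{h\to\infty}\sigma_h^2=\frac{\tau(1-\tau)}{\omega_j^2f(\mu_\tau)^2},\qquad\lim_{h\to\infty}\frac{\sigma_{c,h}^2}{\sigma_h^2}=\lim_{h\to\infty}\frac{\sigma_{f,h}^2}{\sigma_h^2}=S(\tau).$$

2. *Suppose that, for some $v$, $\beta_i^0(v)$ has nonzero coefficients on the first lags of two different variables. Then $S(\tau)>0$ on a nonempty open set of levels $\tau$.*

The limit in $T$ is taken before the limit in $h$. The condition in part 2 holds, for instance, when some quantile of growth depends on both lagged growth and the lagged credit spread. Wherever $S(\tau)>0$, the possible gain over the direct estimator stays bounded as the horizon grows.

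## 3 Two Data-Generating Processes

### 3.1 Gaussian VARs

Let the reference model be a stable Gaussian VAR with independent errors, so that $y^0_t=\sum_{k\ge0}C_k\eta_{t-k}$ with $C_0$ diagonal. Define
$$s_h^2=\sum_{k<h}\sum_{\ell}C_{k,i\ell}^2+\sum_{\ell>j}C_{h,i\ell}^2,\qquad d_{k\ell}=\frac{C_{k,i\ell}^2}{s_h^2},\qquad\bar d_k=1-\sum_{k'\le k}\sum_\ell d_{k'\ell}.$$
Let $R(r)$ be the covariance of $1\{Z\le c_\tau\}$ and $1\{Z'\le c_\tau\}$, where $(Z,Z')$ is standard bivariate normal with correlation $r$.

**Theorem 3.1.** *In this model, for every $h\ge1$ and $\tau\in(0,1)$,*
$$\frac{\sigma_{c,h}^2}{\sigma_h^2}=1-\frac1{\tau(1-\tau)}\sum_{k<h}\sum_\ell\{R(\bar d_k+d_{k\ell})-R(\bar d_k)\}.\tag{3.1}$$
*The same formula with $h=\infty$ gives $S(\tau)$. We have $S(\tau)>0$ if and only if the $i$th row of some $C_k$ has at least two nonzero entries. Over all such VARs, of all dimensions,*
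$$\sup S(\tau)=1-\frac{\varphi(c_\tau)^2}{\tau(1-\tau)}.$$

The supremum is about $0.36$, $0.66$ and $0.78$ at $\tau=0.5$, $0.1$ and $0.05$. Individual models can lie far below it. In Example 1 with $r\equiv0$,
$$S(1/2)=\tfrac2\pi\big(\arcsin\tfrac23-2\arcsin\tfrac13\big)\approx0.032.$$
There the long-horizon interval can be shortened by the factor $S(1/2)^{2/5}\approx0.25$, and no further.

At a fixed horizon there is no uniform gain. Take $y_{1t}=ay_{2,t-h}+\eta_{1t}$, $y_{2t}=\eta_{2t}$ and $i=j=1$. Then (3.1) equals $R(a^2/(1+a^2))/R(1)$, which tends to one as $a\to\infty$.

### 3.2 A Constant QVAR with Arbitrary Responses

Take $(i,j)=(3,1)$ and a bounded version of Example 1:
$$y_{1t}=\tanh z_{1t},\qquad y_{2t}=\tanh z_{2t},\qquad y_{3t}=a(y_{1,t-1}+y_{2,t-1}+\tanh z_{3t}).\tag{3.2}$$
The constant $a>0$ only sets the unit of $y_3$. In the reference model, $z_t=\eta_t$ and the response is zero for all $h\ge2$.

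**Theorem 3.2.** *Fix finitely many horizons $h\ge4$ and levels $\tau\in(0,1)$, and arbitrary functions $\Psi^*_{h,\tau}\in C^2[0,1]$. For every sufficiently large $a$, there is a process of the form (3.2) with the following properties.*

1. *Its QVAR at every level, and the law of $(y_{t-1},y_t)$ at every date, are those of the reference model.*

2. *It satisfies GLP's Assumptions 1, 4 and 5, the last for the given $(i,j)$, horizons and levels. The one exception is that its companion matrix has spectral radius zero, where GLP ask for a value in $(0,1)$.*

3. *Its TV-QIR at horizon $h$ and level $\tau$ equals $\Psi^*_{h,\tau}(u)$ for all $u\in[0,1]$.*

*Moreover, for every $a$ and $\tau$, the reference model has $\sigma_{c,h}^2=\sigma_{f,h}^2>0$, with the same value for all $h\ge4$. For these $h$, the lower bound in Theorem 2.2 remains valid when the class is restricted to processes with properties 1 and 2.*

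Time variation and asymmetry in the TV-QIR therefore need not show up in any QVAR coefficient.

## 4 Conclusion

Near a smooth, stable QVAR with independent ranks, knowing the QVAR removes exactly the additive part of the variance of the direct estimator. At long horizons, auxiliary one-step quantile regressions remove the same part without that knowledge. The interaction part cannot be removed while the copula may depend on the past. Where it is positive, geometrically small long-horizon variances require an assumption on the copula.

## Appendix A: Preliminary Lemmas

Differentiating (2.1) term by term under Assumption 1(a) gives
$$|\partial y_t/\partial z_{t-k}|\le C\varrho^k.\tag{A.1}$$
It also shows that $y_t$ is $C^2$ in a parameter, with bounded first and second derivatives, whenever the inputs are so uniformly in $t$. In particular, the reference process has moments of all orders.

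**Lemma A1.** *Let all variables be functions of $(\eta_t)$.*

1. *If $e$ has a density bounded by $B$, then $\|\psi_v(e)-\psi_v(e')\|_4\le C\|e-e'\|_4^{1/5}$.*

2. *If $Z^*$ is $Z$ with $\eta_s$ replaced by an independent copy, then $\|\mathcal P_sZ\|_r\le\|Z-Z^*\|_r$. For centred $Z_t$ and constants $a_t$,*
$$\Big\|\sum_ta_tZ_t\Big\|\le\Big(\sum_ta_t^2\Big)^{1/2}\sum_{k\in\mathbb Z}\sup_t\|\mathcal P_{t-k}Z_t\|.$$

3. *Let $Z_t$ be the time shifts of $Z_0\in L^2$. Then $E[Z_tZ']\to EZ_0\,EZ'$ as $|t|\to\infty$, for every $Z'\in L^2$. If also $EZ_0=0$ and $\sum_t\|\mathcal P_0Z_t\|<\infty$, then*
$$(T\delta)^{-1/2}\sum_tK_tZ_t\to_DN\Big(0,\tfrac35\Big\|\sum_t\mathcal P_0Z_t\Big\|^2\Big).$$

In the next lemma, $a(u)$ is the true coefficient in one of the three regressions of Section 2.2. It equals $\alpha(u)$, $(\beta_\ell(u,v)^\top,0)^\top$ or $0$. Under the reference model, $a^0$ is the coefficient, $H$ is the population Hessian, and $s_t^0=W_t^0\psi_v(Y_t^0-W_t^{0\top}a^0)$.

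**Lemma A2.** *Let Assumption 1 hold and put $n=T\delta$. Along every sequence from $\mathcal M_T$ (from $\mathcal M_T^0$ for the oracle regression),*
$$\hat a-a(\gamma)=\frac1n\sum_tK_t\{a(\gamma_t)-a(\gamma)-a'(\gamma)(\gamma_t-\gamma)\}+\frac1n\sum_tK_tH^{-1}s_t^0+o_P(n^{-1/2}).$$

Call $g$ *admissible* if it is a finite linear combination of products
$$\chi(\eta_{-1},\eta_{-2},\ldots)\prod_{\ell=1}^pk_\ell(\eta_{\ell0}).$$
Here $\chi$ is a smooth function of finitely many variables, bounded together with its derivatives. Each $k_\ell$ equals $1$ or lies in $C_c^\infty(\mathbb R)$, and at least two of them have Gaussian mean zero. The space $\mathcal C$ is spanned by products with at least two centred factors, so admissible functions are dense in it. We write $g_t(z)=g(z;\eta_{t-1},\eta_{t-2},\ldots)$.

**Lemma A3.** *Let Assumption 1 hold, and let $g^\theta=\sum_{r\le d}\theta_rg^r$ with each $g^r$ admissible. For $\theta$ near zero there are inputs $z_t(\theta)$ with the following properties.*

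1. *The input $z_t(\theta)$ is a fixed function of $\theta$, $\eta_t$ and the lags entering $g_t^\theta$, and is a bijection in $\eta_t$. It has bounded continuous first and second derivatives in $\theta$, and $z_t(0)=\eta_t$.*

2. *Given $\mathcal H_{t-1}$, it has density $1+g_t^\theta$ relative to $N(0,I_p)$. Hence (2.1) with inputs $z_t(\theta_t)$ has QVAR $\beta^0$, for any small deterministic $\theta_t$.*

3. *For constant $\theta$, the projection coefficient $\alpha[\theta]$ is $C^2$ in $\theta$. At $\theta=0$,*
$$\partial\Psi[\theta]/\partial\theta_r=E[g^rM],\qquad|\partial\alpha[\theta]/\partial\theta_r|\le C_h\|g^r\|,$$
*where $C_h$ does not depend on $g^r$.*

## References

Adrian, T., Boyarchenko, N. and Giannone, D. (2019). Vulnerable growth. *American Economic Review* 109, 1263–1289.

Ando, T., Hoshino, T. and Tsay, R. (2026). Quantile vector autoregression without crossing. arXiv:2601.04663.

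Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics* 19, 1316–1346.

Chavleishvili, S. and Manganelli, S. (2024). Forecasting and stress testing with quantile vector autoregression. *Journal of Applied Econometrics* 39, 66–85.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gao, J., Liu, F. and Peng, B. (2026). Time-varying quantile VAR models: Estimation and inference. arXiv:2610.36634.

Greenwood, P. E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. *Annals of Statistics* 23, 132–143.

Guo, J., Wang, E. and Xu, K.-L. (2026). Intentionally overidentifying local projections. arXiv:2610.13269.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

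Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. *Journal of the American Statistical Association* 101, 980–990.

Komunjer, I. and Vuong, Q. (2010). Semiparametric efficiency bound in time-series models for conditional quantiles. *Econometric Theory* 26, 383–405.

Montiel Olea, J. L. and Plagborg-Møller, M. (2021). Local projection inference is simpler and more robust than you think. *Econometrica* 89, 1789–1823.

Moser, J. (1965). On the volume elements on a manifold. *Transactions of the American Mathematical Society* 120, 286–294.

Patton, A. J. (2006). Modelling asymmetric exchange rate dependence. *International Economic Review* 47, 527–556.

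Ruzicka, J. (2024). Quantile local projections: Identification, smooth estimation, and inference. Working paper.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics* 6, 1122–1137.

Sueishi, N. (2026). Semiparametric efficiency bounds for moment restriction models with time series observations. arXiv:2612.30007.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences* 102, 14150–14154.

## Appendix B

### B1 Proofs of the Main Results

**Proof of Theorem 2.1.** Apply Lemma A2 to each regression. The auxiliary coefficients are identically zero, so they contribute no bias. The bias bound follows from $[\Psi]_\gamma\le L$ and $\int s^2K(s)\,ds=1/5$.

By partitioned inversion, the influence term of $\hat\zeta$ at time zero is $\psi_{\ell v}\tilde w/E[f_{\ell v}\tilde w^2]$, where
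$$\tilde w=w-x_{-1}^\top E[f_{\ell v}x_{-1}x_{-1}^\top]^{-1}E[f_{\ell v}x_{-1}w].\tag{B.1}$$
In the oracle version, $\tilde w$ is replaced by $w$. These terms are martingale differences, so Lemma A1(3) gives the stated limit with
$$s^2=\Big\|M-\sum_r\lambda_r\frac{\psi_{\ell_rv_r}\tilde w_r}{E[f_{\ell_rv_r}\tilde w_r^2]}\Big\|^2.$$

By Assumption 1(b), $\eta_t$ can be recovered from $(y_t^0,x^0_{t-1})$. Hence the permitted functions $w$ are dense in $L^2(\mathcal H_{-1})$. The variables $\psi_{\ell v}$, $0<v<1$, span a dense subspace of the centred functions of $\eta_{\ell0}$. So the products $\psi_{\ell v}w$ span a dense subspace of $\mathcal A$. Finally, (B.1) is a continuous projection onto $\{w:E[f_{\ell v}x_{-1}w]=0\}$, so the products $\psi_{\ell v}\tilde w$ span a dense subspace of $\mathcal A_1$. ∎

**Proof of Theorem 2.2.** Write $c=c_{1-\varepsilon}$.

*Upper bounds.* Let $\bar s^2$ be $\sigma_{c,h}^2+\varsigma$ or $\sigma_{f,h}^2+\varsigma$, and choose $\delta^5=15c^2\bar s^2/(4L^2T)$. Then
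$$\frac{L\delta^2}{10}+c\bar s\sqrt{\frac3{5T\delta}}=\frac{L\delta^2}2=\mathsf r(\bar s^2)T^{-2/5}.$$
By Theorem 2.1, both error probabilities at radius $(1+\varsigma)L\delta^2/2$ have upper limits below $\varepsilon$ along every sequence of models. They are therefore at most $\varepsilon$ uniformly, for large $T$. Now let $\varsigma\to0$.

*Two alternatives.* For the lower bound we may assume $\sigma_{c,h}>0$. Fix $L'<L$ and $\varsigma\in(0,1)$ with $(1+\varsigma)L'<L$. Approximating $\Pi_cM/\sigma_{c,h}^2$, choose an admissible $g$ with
$$E[gM]=1,\qquad\|g\|^2\le(1+\varsigma)/\sigma_{c,h}^2.$$
Smoothing the two corners of $(1-s^2)_+$ from above gives an even $U\in C_c^\infty$ with
$$U(0)=1,\qquad|U(s)-1|\le s^2,\qquad\int U^2\le\tfrac{16}{15}(1+\varsigma).$$
Set
$$\delta^5=\frac{15c^2\sigma_{c,h}^2}{4L^2T},\qquad\theta_\pm(u)=\pm\frac{L'\delta^2}2U\Big(\frac{u-\gamma}\delta\Big).$$
Generate $y_t$ from the inputs $z_t(\theta_\pm(\gamma_t))$, and $\tilde y_t(u)$ from the inputs $z_t(\theta_\pm(u))$.

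These two models belong to $\mathcal M_T^0$ for large $T$:

- Condition (i) follows from Lemma A3(2) and Assumption 1(b).
- The inputs differ from $\eta_t$ by $O(\delta^2)$ and have finite memory, and $\sup|\theta_\pm'|=O(\delta)$. So (A.1) gives (ii) and (iv).
- We have $\theta_\pm'(\gamma)=0$ and $|\theta_\pm(u)-\theta_\pm(\gamma)|\le L'(u-\gamma)^2/2$. Lemma A3(3) then gives $[\Psi]_\gamma\le L'+o(1)$ and $[\alpha]_\gamma\le2C_hL/\sigma_{c,h}$ for large $T$, which is (iii).

The required $B$ does not depend on $g$, $U$ or $L'$. With $\Psi^0=\iota_j^\top\alpha^0$, the two targets are
$$\Psi_\pm(\gamma)=\Psi^0\pm(1+o(1))L'\delta^2/2.\tag{B.2}$$

*Likelihood ratios.* Let $Q_\pm$ be the laws of the input sequence in the two models, and let $P$ be the i.i.d. Gaussian law. The data are the same function of the inputs under all three laws. Write $\theta_t=\theta_\pm(\gamma_t)$. Only finitely many $\theta_t$ are nonzero, so $(\eta_t)$ can be recovered recursively from the inputs. By Lemma A3(2),
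$$\Lambda=\log\frac{dQ_\pm}{dP}=\sum_t\log(1+\theta_tG_t),\qquad G_t=g_t(z_t(\theta_t)).$$

Under $Q_\pm$, we have $G_t=g_t(\eta_t)+O(|\theta_t|)$ and $E[G_t\mid\mathcal H_{t-1}]=\theta_tE[g_t(\eta_t)^2\mid\mathcal H_{t-1}]$. The martingale part of $\sum_t\theta_t\{G_t-g_t(\eta_t)\}$ has variance $O(\sum_t\theta_t^4)=o(1)$. The variables $g_t(\eta_t)$ are bounded, stationary, finitely dependent martingale differences. Expanding the logarithm therefore gives
$$\Lambda=\sum_t\theta_tg_t(\eta_t)+\frac I2+o_P(1)\to_D\frac I2+\sqrt I\,Z,\qquad Z\sim N(0,1),$$
where
$$I=\|g\|^2\,\frac{L'^2T\delta^5}4\int U^2\le(1+\varsigma)^2(L'/L)^2c^2<c^2.$$

*Testing.* Suppose that events $E_T$ satisfy $Q_\pm(E_T)\ge1-\varepsilon$. For any $k>0$,
$$P(E_T)\ge k(1-\varepsilon)-E_{Q_\pm}(k-e^{-\Lambda})_+.$$
The last integrand is a bounded continuous function of $\Lambda$. Taking $k=\exp(-I/2+c\sqrt I)$ yields
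$$\liminf P(E_T)\ge E\big[e^{-I/2-\sqrt IZ}1\{Z>-c\}\big]=\Phi(c-\sqrt I)>\tfrac12.$$

Now suppose that, along a subsequence, some estimator achieves radius $L''\delta^2/2$ with $L''<L'$. By (B.2), $Q_+(\check\Psi>\Psi^0)\ge1-\varepsilon$ and $Q_-(\check\Psi<\Psi^0)\ge1-\varepsilon$ for large $T$. Two disjoint events would then both have $P$-probability above $1/2$, which is impossible. Letting $L''$ and $L'$ increase to $L$ proves the lower bound for $\mathcal M_T^0$, and hence for $\mathcal M_T$. ∎

**Proof of Theorem 2.3.** All variables belong to the reference model.

(1) Write $f=f(\mu_\tau)$ and $\phi_k=\psi_\tau(y_{ik}-\mu_\tau)$. By Lemma A1(3), $X_0$ and $(x_{h-1},y_{ih})$ become independent as $h\to\infty$. Their marginal laws are fixed and have all moments. The population objective therefore converges pointwise to its value under independence.

The limit objective is minimised by the intercept $\mu_\tau$ and zero slopes, and its Hessian there is $fE[X_0X_0^\top]$. This matrix is positive definite, because the nonconstant regressors have a joint density. By convexity, $\alpha^0$ converges to that minimiser, and then $D\to fE[X_0X_0^\top]$.

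The conditional mean of $y_{jt}$ is linear in $x_{t-1}$, and the coordinates of $y_t$ are conditionally independent. Hence
$$\nu_t:=\iota_j^\top E[X_0X_0^\top]^{-1}X_t=\omega_j^{-2}\{y_{jt}-E[y_{jt}\mid\mathcal H_{t-1}]\}.$$
Put $\xi_t^*=\nu_t\phi_{t+h}/f$. Lemma A1(1) gives $\|\xi_0-\xi_0^*\|\to0$. By (A.1) and Lemma A1(1), replacing $\eta_{h-k}$ changes $\xi_0$ and $\xi_0^*$ in $L^2$ by at most $C\varrho^{k/5}$ if $k<h$, and by at most $C\varrho^{(k-h)/5}$ if $k\ge h$. Here $C$ does not depend on $h$. Thus
$$\Big\|M-\frac1f\sum_{k\ge0}\mathcal P_0(\nu_{k-h}\phi_k)\Big\|\le2\sum_{k\ge0}\min\{\|\xi_0-\xi_0^*\|,C\varrho^{k/5}\}\to0.$$

For $k<h$, the $k$th summand equals $\nu_{k-h}\mathcal P_0\phi_k$ and has norm at most $C\varrho^{k/5}$. For $k\ge h$, its norm is at most $C\varrho^{(k-h)/5}$, and also at most $\|\nu_0E[\phi_h\mid\mathcal H_0]\|\le C\varrho^{h/5}$. It follows that
$$\lim_{N\to\infty}\limsup_{h\to\infty}\Big\|M-\frac1f\sum_{k=0}^N\nu_{k-h}\mathcal P_0\phi_k\Big\|=0.\tag{B.3}$$

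The $\nu_t$ are uncorrelated with variance $\omega_j^{-2}$. So for any bounded $Z_0,\ldots,Z_N$, Lemma A1(3) gives
$$\Big\|\sum_{k=0}^N\nu_{k-h}Z_k\Big\|^2\to\omega_j^{-2}\sum_{k=0}^N\|Z_k\|^2.\tag{B.4}$$
The projections $\Pi_a$ and $\Pi_c$ commute with multiplication by $\nu_{k-h}$ when $k<h$. Taking $Z_k=\mathcal P_0\phi_k$, and then $Z_k=\Pi_c\phi_k$, gives the limits of $\sigma_h^2$ and $\sigma_{c,h}^2$. We have $S(\tau)<1$ because $\mathcal P_0\phi_0=\Pi_i\phi_0\ne0$.

It remains to show that $\sigma_{f,h}^2-\sigma_{c,h}^2=\operatorname{dist}(\Pi_aM,\mathcal A_1)^2$ tends to zero. Each $\Pi_a\phi_k$ is bounded and is an $L^2$ limit of finite sums of products $\psi_{\ell v}w$ with $w$ bounded. By (B.3) and (B.4), it suffices to treat one term $\psi_{\ell v}w\nu_{k-h}$. Lemma A1(3) gives $E[f_{\ell v}x_{-1}w\nu_{k-h}]\to0$. Hence (B.1) moves this term into $\mathcal A_1$ at a cost that tends to zero.

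(2) Let $a_\ell(v)$ and $a_{\ell'}(v)$ be the two slopes. Suppose that $\Pi_c1\{y_{i1}\le y\}=0$ for every real $y$. Then, for every $k\in C_c^\infty(\mathbb R)$,
$$E[k(y_{i1})\mid\mathcal H_0]=\int_0^1k(x_0^\top\beta_i^0(v))\,dv$$
is additive in $y_{10},\ldots,y_{p0}$ for almost every past. Given the past, these variables range over an open box. Take the mixed derivative in $y_{\ell0}$ and $y_{\ell'0}$, and use a countable $C^2$-dense set of functions $k$. This gives a state $x$ such that
$$\int_0^1k''(x^\top\beta_i^0(v))\,a_\ell(v)a_{\ell'}(v)\,dv=0\quad\text{for all }k\in C_c^\infty(\mathbb R).$$

Consider the image of the measure $a_\ell a_{\ell'}\,dv$ under the injective map $v\mapsto x^\top\beta_i^0(v)$. It is a finite signed measure on $\mathbb R$ with zero second derivative, so it vanishes. By continuity $a_\ell a_{\ell'}\equiv0$, contrary to the hypothesis. Hence the $k=1$ term of $S(\tau)$ is positive for some $\tau$. That term is continuous in $\tau$, since $y_{i1}$ has no atoms. ∎

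**Proof of Theorem 3.1.** The standardised Gaussian residual of $y_{i,t+h}$ given $X_t$ is
$$e_t=s_h^{-1}\Big(\sum_{k<h}\sum_\ell C_{k,i\ell}\,\eta_{\ell,t+h-k}+\sum_{\ell>j}C_{h,i\ell}\,\eta_{\ell t}\Big).$$
It is independent of $X_t$. Hence $D=s_h^{-1}\varphi(c_\tau)E[X_0X_0^\top]$, and $\xi_t$ is a constant multiple of $\eta_{jt}\psi_\tau(e_t-c_\tau)$. Dropping this constant, we have $M=\sum_{k=0}^hM_k$ with $M_k=\mathcal P_0\xi_{k-h}$.

For $k<h$, the variable $M_k$ and its projections are odd in $\eta_{j,k-h}$, and the terms with larger index do not depend on this variable. All cross terms therefore vanish, as in Montiel Olea and Plagborg-Møller (2021). In particular, $\|M\|^2=\|\xi_0\|^2=R(1)=\tau(1-\tau)$.

Conditioning $\psi_\tau(e_t-c_\tau)$ on shocks that carry a fraction $r$ of the variance of $e_t$ gives a variable of variance $R(r)$. Therefore
$$\|\Pi_\ell M_k\|^2=R(\bar d_k+d_{k\ell})-R(\bar d_k),\qquad k<h.$$
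The last term $M_h$ is $\eta_{j0}$ times a centred function of $(\eta_{\ell0})_{\ell>j}$, so $\Pi_aM_h=0$. This proves (3.1).

The same calculation with $h=\infty$ gives the formula for $S(\tau)$, and shows that
$$\|\Pi_c\phi_k\|^2=R\Big(\bar d_k+\sum_\ell d_{k\ell}\Big)-R(\bar d_k)-\sum_\ell\{R(\bar d_k+d_{k\ell})-R(\bar d_k)\}.$$
Mehler's expansion in Hermite polynomials reads
$$R(r)=\varphi(c_\tau)^2\sum_{n\ge1}\mathrm{He}_{n-1}(c_\tau)^2\,\frac{r^n}{n!}.$$
So $R$ is strictly convex on $[0,1]$, with $R'(0)=\varphi(c_\tau)^2$. Strict convexity gives the positivity criterion. Convexity and $\sum_{k,\ell}d_{k\ell}=1$ give the upper bound on $S(\tau)$.

For sharpness, take $i=p$, $y_{\ell t}=\eta_{\ell t}$ for $\ell<p$, and $y_{pt}=\sum_{\ell<p}y_{\ell,t-1}+\eta_{pt}$. Then
$$S(\tau)=\frac{R(1-1/p)-(p-1)R(1/p)}{R(1)}\to1-\frac{R'(0)}{R(1)}\quad\text{as }p\to\infty.\qquad∎$$

**Proof of Theorem 3.2.** Responses are proportional to $a$. It therefore suffices to take $a=1$ and targets that are uniformly small. Let $F$ be the distribution function of $\tanh\eta_{10}$. It is $C^\infty$ on $\mathbb R$ and real-analytic away from $\pm1$. The stationary density $f$ of $y^0_{3t}$ is smooth, and positive on $(-3,3)$.

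*Step 1: the reference model.* For $h\ge2$, $y_{3,t+h}$ is independent of $\mathcal H_t$, so Assumption 1 holds. In the notation of the proof of Theorem 2.3,
$$f(\mu_\tau)M=\nu_{-h}\mathcal P_0\phi_0+\nu_{1-h}\mathcal P_0\phi_1,\qquad f(\mu_\tau)\Pi_cM=\nu_{1-h}J_\tau,\tag{B.5}$$
where $\nu_t=\omega_1^{-2}\tanh\eta_{1t}$ and $J_\tau=-\Pi_cF(\mu_\tau-y_{10}-y_{20})$.

We claim that the $J_\tau$ are linearly independent. If a finite sum $\sum\lambda_\tau J_\tau$ vanishes, a mixed derivative gives
$$\sum_\tau\lambda_\tau F''(\mu_\tau-s)=0\quad\text{for }|s|<2.$$
Fix $\tau$, and choose $s_0\in\{\mu_\tau-1,\mu_\tau+1\}$ with $|s_0|<2$. Near $s_0$, all terms are analytic except the one for $\tau$ and at most one other. These exceptional terms vanish to infinite order at $s_0$ and are supported on opposite sides of it. Their sum is analytic, so it vanishes near $s_0$. This forces $\lambda_\tau=0$ and proves the claim.

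In particular, $\sigma_{c,h}^2=\|J_\tau\|^2/\{\omega_1f(\mu_\tau)\}^2$ is positive and does not depend on $h$. The variables $\Pi_a\phi_0$, $\Pi_a\phi_1$ and $x_{-1}$ depend only on $(\eta_0,\eta_{-1},\eta_{-2})$. For $h\ge4$, both $\nu_{-h}$ and $\nu_{1-h}$ are centred and independent of these. Hence $\Pi_aM\in\mathcal A_1$ and $\sigma_{f,h}=\sigma_{c,h}$.

*Step 2: property 3.* For each horizon, choose a nonzero odd $\chi_h\in C_c^\infty$ that is nonnegative on $(0,\infty)$. Choose these functions with pairwise disjoint supports. Approximate each $J_\tau$ by a finite sum $k_\tau$ of products of two centred $C_c^\infty$ functions, closely enough that the matrix $(E[J_\tau k_{\tau'}])$ is invertible. Apply Lemma A3 to
$$g^{h,\tau}=\chi_h(\eta_{1,1-h})\,k_\tau(\eta_{10},\eta_{20}).$$

By (B.5), the derivative at zero of the $(h,\tau)$ response with respect to $\theta_{h',\tau'}$ is
$$1\{h=h'\}\,E[\nu_0\chi_h(\eta_{10})]\,E[J_\tau k_{\tau'}]/f(\mu_\tau).$$
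This Jacobian is invertible. The inverse function theorem gives a small $C^2$ path $\theta(u)$ with the prescribed responses. Use the inputs $z_t=z_t(\theta(\gamma_t))$, with $\theta(u)=\theta(0)$ for $u<0$.

*Step 3: property 1.* The construction in Lemma A3 moves only the second coordinate here. Thus $z_{1t}=\eta_{1t}$ and $z_{3t}=\eta_{3t}$, and given these two sequences the $z_{2t}$ are independent. The joint law of the two sequences and of $(z_{2,t-1},z_{2,t-2})$ therefore has density
$$\mathcal L=\{1+g_{t-1}^{\theta(\gamma_{t-1})}(z_{t-1})\}\{1+g_{t-2}^{\theta(\gamma_{t-2})}(z_{t-2})\}\ge\tfrac14$$
relative to the i.i.d. Gaussian law.

For $h\ge4$, $\mathcal L$ depends on $\eta_{1,t-h+1}$ only through $\chi_{h-1}$ and $\chi_{h-2}$, if these are present. Both vanish on the support of the odd function $\chi_h$. Hence
$$E[\chi_h(\eta_{1,t-h+1})\mid z_{t-1},z_{t-2}]=0.$$
It follows that $z_t$ is $N(0,I_3)$ given $(z_{t-1},z_{t-2})$, so any three consecutive inputs are i.i.d. Gaussian. Together with Lemma A3(2), this proves property 1.

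*Step 4: property 2.* The numbers in this step refer to GLP's assumptions.

By property 1, the coordinates of $y_t$ are independent given $y_{t-1}$, which gives 4.1. The process is bounded, has finite memory and is Lipschitz in rescaled time. Its one-step densities are translates of $F'$. These facts give 1.1, 4.2 and 5.1. The coefficients are constant, so 1.2(a) holds with the stated exception.

The averages in 1.2(b) and 1.2(c) involve bounded, finitely dependent variables whose means are constant by property 1. They converge, uniformly in $\gamma$ where required, by Hoeffding's inequality on a grid.

At $\theta=0$, the Hessian is $f(\mu_\tau)E[X_0X_0^\top]$. As in (B.5), the long-run covariance of the score is at least $\|J_\tau\|^2E[X_0X_0^\top]$. Both matrices are continuous in $\theta$, the latter being a finite sum of covariances. This gives 5.3, and Lemma A3(3) gives 5.4.

For 5.2, note that the density of $y_{3,t+h}$ given $X_t$ is
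$$f(y)+\sum_{h',\tau'}\theta_{h',\tau'}(\gamma_{t+h-1})\,f_{\tau'}(y)\,\frac{E_0[\chi_{h'}(\eta_{1,t+h-h'})\mathcal L\mid X_t]}{E_0[\mathcal L\mid X_t]},$$
where each $f_{\tau'}$ lies in $C_c^\infty$ and $E_0$ refers to Gaussian inputs. The denominator is at least $1/4$. The numerator and denominator are polynomials in $\theta(\gamma_{t-1})$ and $\theta(\gamma_{t-2})$. Their coefficients are sums of products of two kinds of factor:

- bounded Lipschitz functions of $(y_{1t},y_{1,t-1},y_{2,t-1})$;
- terms $E_0[k(z_{1,t-2},z_{2,t-2})\mid y_{3,t-1}]$, where $k$ is bounded and vanishes for large $|z_{1,t-2}|$.

A factor of the second kind is a smooth function, compactly supported in $(-3,3)$, divided by $f$. It is therefore Lipschitz too. So the conditional density is jointly Lipschitz in $y$, $X_t$ and the three values of $\theta$. Since $X_t$ is bounded and $\alpha$ is $C^2$, the density at the fitted value is Lipschitz on the support of $X_t$, and it extends to a Lipschitz function on the whole space. Freezing $\theta$ at $\theta(\gamma_t)$ changes it by $O(1/T)$. This gives 5.2.

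*Step 5: the lower bound.* By (B.5), the function $g$ in the proof of Theorem 2.2 can be taken to be $\chi(\eta_{1,1-h})k(\eta_{10},\eta_{20})$, with $\chi\in C_c^\infty$ odd and $k$ as in Step 2. Steps 3 and 4 then apply to both alternatives, and that proof uses no other member of the class. ∎

### B2 Proofs of the Preliminary Lemmas

**Proof of Lemma A1.** (1) The two scores differ with probability at most $2Bs+s^{-4}\|e-e'\|_4^4$, for any $s>0$. Take $s=\|e-e'\|_4^{4/5}$.

(2) The first claim follows from $\mathcal P_sZ=E[Z-Z^*\mid\mathcal H_s]$; see Wu (2005). For the second, write $Z_t=\sum_k\mathcal P_{t-k}Z_t$ and use orthogonality in $t$ for each $k$.

(3) For the first claim, approximate $Z_0$ and $Z'$ by functions of finitely many $\eta_t$. For the second, let $N_s=\sum_k\mathcal P_sZ_{s+k}$. Then
$$\Big\|\sum_tK_t(Z_t-N_t)\Big\|\le\sum_k\|\mathcal P_0Z_k\|\Big\{\sum_s(K_{s+k}-K_s)^2\Big\}^{1/2}=o(\sqrt{T\delta})$$
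by dominated convergence. The $N_s$ are stationary ergodic martingale differences. The martingale central limit theorem and $\int K^2=3/5$ complete the proof. ∎

**Proof of Lemma A2.** All estimates below are uniform over $|\gamma_t-\gamma|\le\delta$. By (ii) and (iv), $(Y_t,W_t)$ differs from its reference counterpart by $o(1)$ in $L^4$. The same holds for its stationary approximation at $\gamma_t$. Thus $a(\gamma_t)$ minimises a convex function that converges to the reference objective. Since $H$ is positive definite, $a(\gamma_t)\to a^0$.

Put $e_t=Y_t-W_t^\top a(\gamma_t)$ and $s_t=W_t\psi_v(e_t)$. Let $\mathcal G_t$ be $\mathcal H_{t+h-1}$ for the direct regression and $\mathcal H_{t-1}$ for the other two. Then $W_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the residual $e_t$ has a $B$-Lipschitz density bounded by $B$. Let $f_t$ be its value at zero.

*The score.* This step follows the coupling argument of GLP. In the auxiliary regressions, $Es_t=0$. In the direct regression, the score of the stationary approximation has mean zero, and its residual $\tilde e_t$ satisfies $\|e_t-\tilde e_t\|_4\le C/T$. For any $s>0$,
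$$|Es_t|\le C/T+E\big[|W_t|1\{|e_t|\le|e_t-\tilde e_t|\}\big]\le C\{T^{-1}+s+(Ts)^{-3}\}.$$
Taking $s=T^{-3/4}$ gives $Es_t=o(n^{-1/2})$.

Let $Z_t=s_t-Es_t-s_t^0$. By Lemma A1, $\|\mathcal P_{t-k}Z_t\|\le\min\{o(1),C\varrho^{k/5}\}$, and this projection vanishes for $k<-h$. Put $\varpi_t=(\gamma_t-\gamma)/\delta$. Lemma A1(2) gives, for $r=0,1$,
$$n^{-1/2}\sum_tK_t\varpi_t^rs_t=n^{-1/2}\sum_tK_t\varpi_t^rs_t^0+o_P(1)=O_P(1).\tag{B.6}$$

*The Hessian.* Let $k_s$ be the triangular density on $[-s,s]$. Then $|f_t-E[k_s(e_t)\mid\mathcal G_t]|\le Bs$, and similarly under the reference model. Hence
$$E|f_t-f_t^0|\le Cs+s^{-2}E|e_t-e_t^0|\quad\text{for every }s>0,$$
so $E|f_t-f_t^0|\to0$. The densities are bounded, so $f_tW_tW_t^\top$ differs from its reference counterpart by $o(1)$ in $L^1$. That counterpart has mean $H$, and its autocovariances tend to zero by Lemma A1(3). For any bounded deterministic weights $a_t$, we obtain
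$$n^{-1}\sum_tK_ta_t(f_tW_tW_t^\top-H)=o_P(1).\tag{B.7}$$

*The expansion.* Let $d_t=\sqrt n\{a(\gamma_t)-a(\gamma)-a'(\gamma)(\gamma_t-\gamma)\}$, which is bounded by (iii). Use the local parameters $\vartheta_0=\sqrt n\{a-a(\gamma)\}$ and $\vartheta_1=\sqrt n\,\delta\{a_1-a'(\gamma)\}$. The residual in the criterion is then $e_t-\Delta_t$, where
$$\Delta_t=n^{-1/2}W_t^\top(\vartheta_0+\varpi_t\vartheta_1-d_t).$$
For fixed $\vartheta$, (2.2) shows that smoothing changes the criterion by $O_P(n/m^2)=o_P(1)$. Knight's (1998) identity states that
$$\rho_v(e_t-\Delta_t)-\rho_v(e_t)=-\Delta_t\psi_v(e_t)+I_t,\qquad I_t=\int_0^{\Delta_t}(1\{e_t\le s\}-1\{e_t\le0\})\,ds.$$
The density conditions give
$$E[I_t\mid\mathcal G_t]=\tfrac12f_t\Delta_t^2+O(|\Delta_t|^3),\qquad E[I_t^2\mid\mathcal G_t]\le B|\Delta_t|^3.$$

We have $\sum_tK_tE|\Delta_t|^3=O(n^{-1/2})$, and the variables $I_t-E[I_t\mid\mathcal G_t]$ are martingale differences. Also $n^{-1}\sum_tK_t(1,\varpi_t,\varpi_t^2)\to(1,0,1/5)$. By (B.7), the criterion equals, up to terms free of $\vartheta$,
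$$\tfrac12\vartheta_0^\top H\vartheta_0+\tfrac1{10}\vartheta_1^\top H\vartheta_1-\sum_tK_t(\vartheta_0+\varpi_t\vartheta_1)^\top\big(n^{-1/2}s_t+n^{-1}Hd_t\big)+o_P(1).$$

We now use the convexity result of Hjort and Pollard (1993). It states that if a convex random function equals $\frac12\vartheta^\top V\vartheta-U_n^\top\vartheta+o_P(1)$ for each $\vartheta$, with $V$ positive definite and $U_n=O_P(1)$, then its minimiser is $V^{-1}U_n+o_P(1)$. Together with (B.6), this proves the lemma. ∎

**Proof of Lemma A3.** (1) and (2). We use the flow of Moser (1965). For one product in the definition of admissibility, let $\ell$ be the largest index of a centred factor. Let $V$ be the vector field whose only nonzero coordinate is
$$V_\ell(z)=-\chi\,\frac{\int_{-\infty}^{z_\ell}k_\ell(s)\varphi(s)\,ds}{\varphi(z_\ell)}\prod_{\ell'\ne\ell}k_{\ell'}(z_{\ell'}).$$
The integral has compact support in $z_\ell$, so $V$ is bounded together with its derivatives. Extending linearly gives fields $V_t^\theta$ with $\operatorname{div}(\varphi_pV_t^\theta)=-\varphi_pg_t^\theta$, where $\varphi_p$ is the $N(0,I_p)$ density.

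Take $\theta$ so small that $|g^\theta|\le1/2$. Let $z_t(\theta)$ be the value at $s=1$ of the solution of
$$\frac{dz}{ds}=\frac{V_t^\theta(z)}{1+sg_t^\theta(z)},\qquad z(0)=\eta_t.$$
Standard properties of smooth flows give (1), with $\partial z_t/\partial\theta_r=V_t^r(\eta_t)$ at $\theta=0$. The densities $\varphi_p(1+sg_t^\theta)$ solve the continuity equation of this flow, which gives the density in (2). Each product has two centred factors, so every one-dimensional margin remains $N(0,1)$. The conditional quantiles are therefore unchanged.

(3) By (2), the first-order condition for $\alpha[\theta]$ is $\Gamma(a,\theta)=0$, where
$$\Gamma(a,\theta)=E\big[X_0\{\tau-F_i(X_0^\top a\mid x_{h-1})\}\big]$$
is evaluated at the inputs $z_t(\theta)$. By Assumption 1 and the remarks around (A.1), $\Gamma$ is $C^2$ and $\partial_a\Gamma(\alpha^0,0)=-D$. The implicit function theorem gives a $C^2$ solution $\alpha[\theta]$. By convexity it is the unique minimiser.

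Let $s_t=X_t\psi_\tau(y_{i,t+h}-X_t^\top\alpha^0)$ be the reference score, and let $\bar s=E[s_0\mid\mathcal H_{h-1}]$. Apply the chain rule, and then Gaussian integration by parts in each $\eta_t$:
$$\partial_{\theta_r}\Gamma(\alpha^0,0)=\sum_{t<h}E\big[(\partial\bar s/\partial\eta_t)\,V_t^r(\eta_t)\big]=\sum_{t<h}E[s_0\,g_t^r(\eta_t)].$$
The series converge absolutely by (A.1). For $t\ge h$ the expectation $E[s_0g_t^r(\eta_t)]$ vanishes, because $s_0$ depends only on $\mathcal H_{h-1}$ and $\eta_{ih}$. Summing over all $t$ and using stationarity gives
$$\partial_{\theta_r}\alpha[0]=D^{-1}E\Big[g^r\sum_t\mathcal P_0s_t\Big].$$
The $j$th coordinate is $E[g^rM]$, and the Cauchy–Schwarz inequality gives the norm bound. ∎
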